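# Zeros of quasi-kernel polynomials: a short proof by polynomial congruences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Freund showed in 1992 that the zeros of a reversed quasi-kernel polynomial are the eigenvalues of a matrix formed from the recurrence coefficients of the basis polynomials. He also gave the multiplicities and the left Jordan chains. We present a short proof of his complete theorem under the original hypothesis, namely that the $j$th basis polynomial has degree $j$. Read modulo the reversed polynomial, the definition of the quasi-kernel polynomial shows that the matrix represents multiplication by the variable. This gives the Jordan form, and the chains are the Taylor coefficients of one polynomial vector. Multiple zeros and zeros at infinity need no separate treatment.

*Keywords:* Quasi-kernel polynomials; residual polynomials; harmonic Ritz values; Hessenberg matrices; Jordan chains; GMRES; QMR.

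## 1. Introduction

Kernel polynomials have been a tool in the study of matrix iterations since the work of Stiefel [14] in the 1950s. In particular, they are the residual polynomials of the generalized minimal residual method (GMRES) [11]. To describe the quasi-minimal residual method (QMR) [4], which uses a nonorthogonal basis, Freund [3] introduced the larger class of quasi-kernel polynomials.

The central result about this class is [3, Theorem 5.2]. It identifies the reciprocals of the zeros with the eigenvalues of an explicit matrix. It also gives their algebraic and geometric multiplicities and a complete set of left eigenvectors and principal vectors. Unlike the earlier eigenvalue formulation of Saylor and Smolarski [12] for kernel polynomials, it does not require the polynomial to have full degree.

For kernel polynomials, the zeros are now called harmonic Ritz values (see [5,7,9,10]). Two short routes to them are in common use, and both are summarized in [2, Section 2.4]. One uses the orthogonality of the residual to show that each finite zero is a generalized eigenvalue. The other passes to a rank-one modification of the square Hessenberg matrix, which must then be nonsingular. Neither gives the whole theorem without further work. The degenerate cases cannot be ignored, since both multiple and infinite zeros occur for GMRES [1].

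In this paper, the whole theorem is derived from one congruence, which is verified in one line. We take the statement, the notation and the device of reversing the polynomials from [3]. It is classical to view companion-type matrices as multiplication modulo a polynomial and to obtain their Jordan chains by differentiation (see [8,13], and [15] for Hessenberg matrices). Our contribution is the observation that the least-squares definition leads directly to this situation, with no information about the polynomial beyond its definition.

Section 2 contains the definitions. Section 3 gives the proof and compares it with earlier arguments. Two by-products are recorded in Section 4, an example in Section 5, and closing remarks in Section 6.

All matrices are complex, $M^{\mathrm H}$ is the conjugate transpose of $M$, and $I_n$ is the identity of order $n$. We write $\mathscr P_n$ for the space of complex polynomials of degree at most $n$. For row vectors $u,v$ of polynomials, $u\equiv v \pmod p$ means that $p$ divides every entry of $u-v$. Such a congruence may be multiplied from the right by any constant matrix. Besides the normal equations, we use one textbook fact [6, Section 3.3]: the multiplicity of a zero of the minimal polynomial of a matrix is the order of the largest Jordan block for that eigenvalue.

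## 2. Quasi-kernel polynomials

### 2.1. The setting

Fix $n\geqslant1$ and polynomials $\varphi_0,\ldots,\varphi_n$ with $\deg\varphi_j=j$, and put

$$\Phi_j(\lambda):=[\varphi_0(\lambda)\quad\cdots\quad\varphi_j(\lambda)].$$

Expanding each $\lambda\varphi_j(\lambda)$, $j<n$, in this basis gives

$$\lambda\Phi_{n-1}(\lambda)=\Phi_n(\lambda)H_n, \tag{2.1}$$

where $H_n$ is an $(n+1)\times n$ upper Hessenberg matrix with nonzero subdiagonal entries. Let $d_n:=[1/\varphi_0\ \ 0\ \cdots\ 0]^{\mathrm T}\in\mathbb C^{n+1}$, so that $\Phi_n(\lambda)d_n=1$. The square matrix $[d_n\ \ H_n]$ is upper triangular with nonzero diagonal, and hence nonsingular. In particular, $H_n$ has full column rank.

### 2.2. The definition

**Definition 2.1** [3, Definition 3.1]. The $n$th *quasi-kernel polynomial* is

$$\psi_n(\lambda):=1-\lambda\Phi_{n-1}(\lambda)z_n, \tag{2.2}$$

where $z_n$ minimizes $\|d_n-H_nz\|_2$ over $z\in\mathbb C^n$, that is,

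$$z_n=(H_n^{\mathrm H}H_n)^{-1}H_n^{\mathrm H}d_n. \tag{2.3}$$

The setting of [3] also includes a positive semidefinite inner product. It motivates the definition but does not enter (2.2) or (2.3), so nothing is lost by omitting it.

## 3. Zeros of quasi-kernel polynomials

### 3.1. Preliminaries

Define the reversed polynomials

$$\hat\psi_n(\mu):=\mu^n\psi_n(1/\mu),\qquad \hat\Phi_j(\mu):=\mu^j\Phi_j(1/\mu).$$

Since $\psi_n(0)=1$, the polynomial $\hat\psi_n$ is monic of degree $n$. Write

$$\hat\psi_n(\mu)=\prod_{l=1}^L(\mu-\mu_l)^{m_l},\qquad m_1+\cdots+m_L=n,$$

with distinct $\mu_l$. A zero $\mu_l=0$ stands for a zero of $\psi_n$ at infinity, of multiplicity $n-\deg\psi_n$. Reversal is a linear bijection of $\mathscr P_{n-1}$, so the entries of $\hat\Phi_{n-1}$ form a basis of $\mathscr P_{n-1}$.

Finally, set

$$E_n:=\begin{bmatrix}I_n\\0\end{bmatrix}\in\mathbb C^{(n+1)\times n},\qquad \tilde H_n:=E_n^{\mathrm H}H_n.$$

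In the reversed variable, the definitions of Section 2 read

$$\hat\Phi_n[d_n\ \ H_n]=[\mu^n\ \ \hat\Phi_{n-1}],\qquad \hat\psi_n=\mu^n-\hat\Phi_{n-1}z_n,\qquad \hat\Phi_nE_n=\mu\hat\Phi_{n-1}. \tag{3.1}$$

### 3.2. Connection with an eigenvalue problem

**Theorem 3.1** (Freund [3, Theorem 5.2]). *In the setting of Section 2, let*

$$C_n:=\tilde H_n^{\mathrm H}(H_n^{\mathrm H}H_n)^{-1}.$$

(a) *The eigenvalues of $C_n$ are exactly $\mu_1,\ldots,\mu_L$. The eigenvalue $\mu_l$ has algebraic multiplicity $m_l$ and geometric multiplicity one.*

(b) *For each $l$ and $k=0,\ldots,m_l-1$, there is exactly one vector $a_k^{(l)}\in\mathbb C^n$ with*

$$H_na_k^{(l)}=\frac1{k!}\bigl(\hat\Phi_n^{(k)}(\mu_l)\bigr)^{\mathrm H}, \tag{3.2}$$

*where $\hat\Phi_n^{(k)}$ is the $k$th derivative of $\hat\Phi_n$. These vectors are nonzero and, with $a_{-1}^{(l)}:=0$, they satisfy*

$$(a_k^{(l)})^{\mathrm H}(C_n-\mu_lI_n)=(a_{k-1}^{(l)})^{\mathrm H}. \tag{3.3}$$

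**Proof.** Put $w:=\hat\Phi_{n-1}(H_n^{\mathrm H}H_n)^{-1}$. The entries of $w$ again form a basis of $\mathscr P_{n-1}$. By (2.3) and (3.1),

$$wH_n^{\mathrm H}[d_n\ \ H_n]=[\hat\Phi_{n-1}z_n\ \ \hat\Phi_{n-1}]\equiv[\mu^n\ \ \hat\Phi_{n-1}]=\hat\Phi_n[d_n\ \ H_n]\pmod{\hat\psi_n}. \tag{3.4}$$

Cancel $[d_n\ \ H_n]$, and then multiply by $E_n(H_n^{\mathrm H}H_n)^{-1}$. This gives, in turn,

$$wH_n^{\mathrm H}\equiv\hat\Phi_n\qquad\text{and}\qquad wC_n\equiv\mu w\pmod{\hat\psi_n}. \tag{3.5}$$

(a) Let $p$ be the minimal polynomial of $C_n$. Iterating the second congruence gives $p(\mu)w\equiv w\,p(C_n)=0$. The constant $1$ is a linear combination of the entries of $w$, so $\hat\psi_n$ divides $p$. Thus $C_n$ has, for each $\mu_l$, a Jordan block of order at least $m_l$. Since $m_1+\cdots+m_L=n$, these orders equal $m_l$ and there are no other blocks.

(b) Fix $l$, and define vectors $a_k^{(l)}$ by the expansion

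$$w(\mu)=\sum_{k=0}^{n-1}(a_k^{(l)})^{\mathrm H}(\mu-\mu_l)^k. \tag{3.6}$$

None of them is zero, because each $(\mu-\mu_l)^k$, $k<n$, is a linear combination of the entries of $w$. By (3.5),

$$wH_n^{\mathrm H}\equiv\hat\Phi_n\qquad\text{and}\qquad w(C_n-\mu_lI_n)\equiv(\mu-\mu_l)w\pmod{(\mu-\mu_l)^{m_l}}.$$

Comparing the coefficients of $(\mu-\mu_l)^k$ for $k<m_l$ gives (3.2) and (3.3). The solution of (3.2) is unique because $H_n$ has full column rank. □

In the original variable, part (a) takes the following form.

**Corollary 3.2** (Freund [3, Corollary 5.3]). *In the setting of Section 2,*

$$\psi_n(\lambda)=\frac{\det(H_n^{\mathrm H}H_n-\lambda\tilde H_n^{\mathrm H})}{\det(H_n^{\mathrm H}H_n)}.$$

*Hence the zeros of $\psi_n$, counted with multiplicity and including those at infinity, are the eigenvalues of the pencil $H_n^{\mathrm H}H_n-\lambda\tilde H_n^{\mathrm H}$.*

**Proof.** By Theorem 3.1(a), $\hat\psi_n(\mu)=\det(\mu I_n-C_n)$, and so $\psi_n(\lambda)=\det(I_n-\lambda C_n)$. Now insert the definition of $C_n$. □

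### 3.3. Comparison with earlier proofs

The only earlier proof of the complete theorem that we know is the one in [3]. It has five stages:

1. An explicit sum formula for $\psi_n$ is proved as a separate theorem.
2. The range of $H_n$ is identified with the null space of $\Phi_n(0)$.
3. These results are combined to show that (3.2) is solvable for each $l$ and $k$.
4. The recurrences are differentiated by Leibniz's rule to verify (3.3).
5. The multiplicities are deduced from the chains, a step that [3] leaves to the reader.

The present proof dispenses with the first three stages, because a single vector $w$, written down in advance, supplies all the solutions of (3.2). The fourth stage becomes a shift of Taylor coefficients. The multiplicities are obtained without constructing any eigenvector.

The two short routes mentioned in Section 1 prove less. In the first, one writes $\psi_n(\lambda)=(\lambda-\theta)\Phi_{n-1}(\lambda)c$ for a finite zero $\theta$. Then $d_n-H_nz_n=(H_n-\theta E_n)c$, and the normal equations give $H_n^{\mathrm H}H_nc=\theta\tilde H_n^{\mathrm H}c$. This settles part (a) when $\psi_n$ has $n$ distinct finite zeros. The remaining cases and part (b) need additional arguments.

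The second route works with $\tilde H_n^{-\mathrm H}H_n^{\mathrm H}H_n$, an unreduced Hessenberg matrix that differs from $\tilde H_n$ only in its last column. By Corollary 3.2, this matrix exists only when $\deg\psi_n=n$. A limiting argument can remove that restriction from the determinant formula, but geometric multiplicities need not be preserved in a limit.

## 4. Two by-products

### 4.1. A formula for quasi-kernel polynomials

The sum formula on which the proof in [3] rests can be recovered by keeping track of the quotient in (3.4).

**Corollary 4.1** (Freund [3, Theorem 3.2]). *In the setting of Section 2,*

$$\psi_n(\lambda)=\frac{\sum_{j=0}^n\overline{\varphi_j(0)}\varphi_j(\lambda)}{\sum_{j=0}^n|\varphi_j(0)|^2}.$$

**Proof.** By (2.1), $\Phi_n(0)[d_n\ \ H_n]=[1\ \ 0]$. The right-hand side of (3.4) minus the left-hand side is $[\hat\psi_n\ \ 0]$. Cancelling $[d_n\ \ H_n]$ therefore gives

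$$\hat\Phi_n(\mu)=\hat\psi_n(\mu)\Phi_n(0)+w(\mu)H_n^{\mathrm H}. \tag{4.1}$$

Multiply from the right by $\Phi_n(0)^{\mathrm H}$. The last term vanishes, since $\Phi_n(0)H_n=0$, and reversing the polynomials gives the formula. □

### 4.2. Other residual polynomials

The proof of Theorem 3.1 uses the form of (2.3), but not the fact that $z_n$ is a minimizer. It therefore applies to other projection conditions.

**Proposition 4.2.** *Let $W\in\mathbb C^{(n+1)\times n}$ be such that $W^{\mathrm H}H_n$ is nonsingular, and define $\psi_n$ by (2.2) with $z_n:=(W^{\mathrm H}H_n)^{-1}W^{\mathrm H}d_n$. Then Theorem 3.1 holds with $C_n:=W^{\mathrm H}E_n(W^{\mathrm H}H_n)^{-1}$ and with $W$ in place of $H_n$ in (3.2).*

**Proof.** Replace $H_n^{\mathrm H}$ by $W^{\mathrm H}$ throughout the proof of Theorem 3.1. For uniqueness in (3.2), note that $W$ has full column rank. □

The choice $W=\Omega H_n$, with $\Omega$ Hermitian positive definite, gives weighted least squares. If $\tilde H_n$ is nonsingular, the choice $W=E_n$ gives the Galerkin residual polynomial. Then $C_n=\tilde H_n^{-1}$, and one recovers the familiar description of its zeros as the eigenvalues of $\tilde H_n$.

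## 5. An example

The following example has both a double zero and a zero at infinity. Take $n=3$ and

$$\varphi_0=1,\qquad\varphi_1=\lambda,\qquad\varphi_2=1-4\lambda+2\lambda^2,\qquad\varphi_3=\lambda\varphi_2.$$

Then

$$H_3=\begin{bmatrix}0&-\frac12&0\\1&2&0\\0&\frac12&0\\0&0&1\end{bmatrix},\qquad z_3=\begin{bmatrix}2\\-1\\0\end{bmatrix},\qquad C_3=\begin{bmatrix}-4&2&0\\-\frac{25}2&6&\frac12\\0&0&0\end{bmatrix}.$$

Thus $\psi_3(\lambda)=(1-\lambda)^2$ and $\hat\psi_3(\mu)=\mu(\mu-1)^2$, and $\tilde H_3$ is singular. The vector in the proof is

$$w(\mu)=[9\mu^2-4\mu\quad\ -4\mu^2+2\mu\quad\ \mu^2-4\mu+2].$$

It yields $w(0)=[0\ \ 0\ \ 2]$, $w(1)=[5\ \ {-2}\ \ {-1}]$ and $w'(1)=[14\ \ {-6}\ \ {-2}]$. In agreement with (3.3),

$$w(0)C_3=0,\qquad w(1)(C_3-I_3)=0,\qquad w'(1)(C_3-I_3)=w(1).$$

## 6. Concluding remarks

We have derived every assertion of Freund's theorem from the congruence (3.4). Identity (4.1) explains why this works. The entries of $wH_n^{\mathrm H}$ have degree less than $n$, so (4.1) is the division of $\hat\Phi_n$ by $\hat\psi_n$ with remainder. In the reversed variable, the least-squares projection is thus reduction modulo $\hat\psi_n$, and $C_n$ is the matrix of multiplication by $\mu$ on $\mathbb C[\mu]/(\hat\psi_n)$ in the basis $w$. Since $\hat\psi_n$ is always monic of degree $n$, this description has no exceptional cases.

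## References

[1] K. Du, J. Duintjer Tebbens and G. Meurant, Any admissible harmonic Ritz value set is possible for GMRES, *Electron. Trans. Numer. Anal.* **47** (2017) 37–56.

[2] M. Embree, J.A. Henningsen, J. Jackson and R.B. Morgan, Polynomial approximation to the inverse of a large matrix, arXiv:2502.18317, 2025.

[3] R.W. Freund, Quasi-kernel polynomials and their use in non-Hermitian matrix iterations, *J. Comput. Appl. Math.* **43** (1992) 135–158.

[4] R.W. Freund and N.M. Nachtigal, QMR: a quasi-minimal residual method for non-Hermitian linear systems, *Numer. Math.* **60** (1991) 315–339.

[5] S. Goossens and D. Roose, Ritz and harmonic Ritz values and the convergence of FOM and GMRES, *Numer. Linear Algebra Appl.* **6** (1999) 281–293.

[6] R.A. Horn and C.R. Johnson, *Matrix Analysis* (Cambridge Univ. Press, Cambridge, 2nd ed., 2013).

[7] T.A. Manteuffel and J.S. Otto, On the roots of the orthogonal polynomials and residual polynomials associated with a conjugate gradient method, *Numer. Linear Algebra Appl.* **1** (1994) 449–475.

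[8] J. Maroulas and S. Barnett, Polynomials with respect to a general basis. I. Theory, *J. Math. Anal. Appl.* **72** (1979) 177–194.

[9] R.B. Morgan, Computing interior eigenvalues of large matrices, *Linear Algebra Appl.* **154–156** (1991) 289–309.

[10] C.C. Paige, B.N. Parlett and H.A. van der Vorst, Approximate solutions and eigenvalue bounds from Krylov subspaces, *Numer. Linear Algebra Appl.* **2** (1995) 115–133.

[11] Y. Saad and M.H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, *SIAM J. Sci. Statist. Comput.* **7** (1986) 856–869.

[12] P.E. Saylor and D.C. Smolarski, Computing the roots of complex orthogonal and kernel polynomials, *SIAM J. Sci. Statist. Comput.* **9** (1988) 1–13.

[13] H.J. Stetter, *Numerical Polynomial Algebra* (SIAM, Philadelphia, PA, 2004).

[14] E.L. Stiefel, Kernel polynomials in linear algebra and their numerical applications, *U.S. Nat. Bur. Standards Appl. Math. Ser.* **49** (1958) 1–22.

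[15] J.-P.M. Zemke, Hessenberg eigenvalue–eigenmatrix relations, *Linear Algebra Appl.* **414** (2006) 589–606.
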